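\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\VF}{\mathfrak{X}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Timed Automata Track a $C^1$-Generic Flow on a Closed Manifold to Arbitrary Precision if and only if It Is Morse-Smale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamical system on a closed manifold is called abstractable if, for every $\eps>0$, some timed automaton has the same trajectories up to an error $\eps$, at equal times and on every time horizon. The automaton may have any number of clocks and arbitrary real constants.

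It is proved that, in every dimension, a $C^1$-generic system is abstractable if and only if it is Morse-Smale. Every Morse-Smale system, with or without closed orbits, is abstractable with one clock. For every $1\le r\le\infty$, a $C^r$-generic system with a horseshoe is not abstractable.

With no genericity assumption, a transitive $C^2$ Anosov flow is shown to be abstractable if and only if its strong stable and unstable foliations are jointly integrable. In particular, the geodesic flow of a closed negatively curved manifold is never abstractable.
\end{abstract}

\section{Introduction}\label{sec:intro}
Timing requirements on a continuous system can be checked with the tools available for timed automata \cite{AD}, once the system has been replaced by such an automaton. To prove a requirement, every trajectory must be represented by a run. To refute one, every run must represent a trajectory. It is therefore basic to know for which systems both can be achieved.

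Maler and Batt \cite{MB} construct timed automata with the first property. Sloth and Wisniewski \cite{SW,SW13} ask for automata of arbitrary precision. Using level sets of Lyapunov functions, they obtain sound abstractions of Morse-Smale systems and complete abstractions of hyperbolic linear systems. They later found that saddles obstruct complete abstractions built from transversal level sets \cite{WS}. That obstruction concerns one construction, and leaves open what timed automata can do in general.

Other results on an unbounded horizon either restrict the system or relax the comparison. Incrementally stable systems have approximately bisimilar finite models \cite{PGT}. Very general systems have finite models whose runs are trajectories of a perturbed system \cite{Liu}. In discrete time, finite models are closely tied to shadowing \cite{GM}. Structurally stable flows have shadowing only after a reparametrization of time \cite{Pil}, and the resulting timing error may grow without bound.

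In this paper no reparametrization is allowed, and no particular construction is prescribed. The following version of the problem in \cite{SW} is considered.

\begin{problem}\label{prob}
Determine the autonomous systems whose trajectories agree, to arbitrary precision and for all time, with the runs of a timed automaton.
\end{problem}

Problem~\ref{prob} is solved for $C^1$-generic systems on closed manifolds: the answer is the class of Morse-Smale systems (Theorem~\ref{thm:generic}). It is also solved for all transitive $C^2$ Anosov flows: the answer is joint integrability of the strong foliations (Theorem~\ref{thm:anosov}). The positive results give over-approximations of reachable sets with an error bound independent of time. The negative results concern whole trajectories. They do not exclude automata that only match the reachable sets, which is what completeness means in \cite{WS}.

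Real constants are admitted, as in \cite{SW}, since periods of closed orbits need not be rational. With such constants reachability is undecidable \cite{Mil}, and there is no finite region graph to which a pumping argument could be applied. Instead, it is shown that varying the constants of an automaton produces only $O(T^D)$ different sampled behaviors up to time $T$, for some fixed $D$. Varying the speeds on $D+1$ suitable closed orbits produces more. A $C^1$-generic system that is not Morse-Smale has infinitely many such orbits. This last step uses the work of Xiao and Zheng \cite{XZ}, which extends that of Crovisier \cite{Cr}. The weak Palis conjecture for flows with equilibria, discussed in \cite{XZh}, is not assumed.

\section{Preliminaries}\label{sec:prelim}
This section defines the systems, the automata, and the relation between them.

A dynamical system is a pair $\Gamma=(X,f)$, where $X$ is a closed Riemannian manifold with distance $d$ and $f$ is a $C^1$ vector field. Its flow is $\phi_t$, a trajectory is a curve $t\mapsto\phi_t(x)$, and $V=\max|f|$. The space of $C^r$ vector fields is $\VF^r$. A property is $C^r$-generic if it holds outside a meagre subset of $\VF^r$. A closed orbit is a periodic orbit that is not an equilibrium. Chain recurrence and chain classes are understood as in \cite{Con}.

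A \emph{basic set} is a compact, transitive, locally maximal hyperbolic set without equilibria. A \emph{horseshoe} is a basic set that is not a closed orbit. It contains infinitely many closed orbits and persists under $C^1$-small perturbations. The following standard facts are used, see \cite{FH}. For a basic set $\Lambda$ and $\delta>0$ there is $\eta>0$ such that:
\begin{itemize}
\item[(H1)] A trajectory which, up to reparametrization, stays within $\eta$ of a trajectory in $\Lambda$ for all $t\in\R$ lies on the same orbit.
\item[(H2)] Let $x,x'$ be trajectories and $\alpha$ a continuous function. If $x(t)$ is within $\eta$ of $\Lambda$ and of $x'(\alpha(t))$ on an interval, then $\alpha(t)-t$ varies by at most $\delta$ on that interval.
\item[(H3)] A trajectory segment within $\eta$ of $\Lambda$ is within $\delta$, at equal times, of a trajectory in $\Lambda$.
\end{itemize}
Here (H1) is expansivity. In (H2) the transversal distance decays exponentially from both ends of the interval, so the differences of return times have a small sum. Fact (H3) follows from (H2) and the shadowing lemma, and it holds trivially when $\Lambda$ is an equilibrium.

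\begin{definition}[Strongly Transversal System]
The system $\Gamma$ is strongly transversal if it has finitely many chain classes, each a hyperbolic equilibrium or a basic set, and
\begin{align}\label{eq:trans}
T_xX=E^+(x)+E^-(x)+\R f(x)\quad\text{for all }x\in X,
\end{align}
where $E^\pm(x)=\{v: |D\phi_t v|\to0\text{ as }t\to\pm\infty\}$.
\end{definition}

This is the usual class of Axiom~A flows with strong transversality. It contains the transitive Anosov flows. It also contains the \emph{Morse-Smale} systems, whose nonwandering set consists of finitely many hyperbolic equilibria and closed orbits with transversal stable and unstable manifolds \cite{PdM}.

\begin{definition}[Timed Automaton]
A timed automaton $\A$ consists of finite sets of locations $L$, initial locations $L_0\subseteq L$, clocks $C$, and edges, together with an output map $o:L\to X$. Each location has an invariant, and each edge has a guard and a set of clocks to be reset. Invariants and guards are finite conjunctions of constraints $c\bowtie k$ and $c-c'\bowtie k$, where $c,c'\in C$, $k\in\R$, and $\bowtie\,\in\{\le,<,=,>,\ge\}$.
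\end{definition}

\begin{definition}[Run]
A run of duration $T$ is a path of edges through locations $l_0\in L_0,l_1,\dots,l_N$, with times $0=t_0\le\dots\le t_{N+1}=T$. The clocks start at zero, grow at unit rate, and are reset by the edges. The $j$th edge is taken at time $t_j$, when its guard must hold. The run \emph{occupies} $l_j$ on $[t_j,t_{j+1}]$, where the invariant of $l_j$ must hold. The run is \emph{$\eps$-close} to a curve $x$ if $d(o(l),x(t))\le\eps$ whenever it occupies $l$ at time $t$.
\end{definition}

As in reachability analysis, every run counts, whether or not it can be prolonged. The next notion is approximate language equivalence in the sense of Girard and Pappas \cite{GP}.

\begin{definition}[Abstractable System]\label{def:abs}
The automaton $\A$ is an $\eps$-abstraction of $\Gamma$ if, for every $T\ge0$,
\begin{enumerate}
\item every trajectory on $[0,T]$ is $\eps$-close to a run of duration $T$, and
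\item every run of duration $T$ is $\eps$-close to a trajectory.
\end{enumerate}
The system is abstractable if it has an $\eps$-abstraction for every $\eps>0$.
\end{definition}

If the locations are cells of diameter at most $\eps$ and the runs are exactly the timed itineraries, then $\A$ is an $\eps$-abstraction. In general, start an $\eps$-abstraction in the initial locations with output within $\eps$ of a compact set $X_0$, and let $R_t$ be the set of outputs reachable at time $t$. With $U_\eps$ denoting the closed $\eps$-neighborhood,
\begin{align*}
\phi_t(X_0)\subseteq U_\eps(R_t)\subseteq U_{2\eps}\big(\phi_t(U_{2\eps}(X_0))\big)\quad\text{for all }t\ge0.
\end{align*}

\section{Generation of Timed Automaton from Chain Classes}\label{sec:generation}
An abstraction is generated by cutting each trajectory into a bounded number of pieces and modeling the pieces separately. The cutting is stated for an invariant subset, since it is used again in Section~\ref{sec:closed}.

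\begin{proposition}[Cutting]\label{prop:cut}
Let $K$ be compact and invariant, and let the flow on $K$ have finitely many chain classes $\Lambda_1,\dots,\Lambda_J$. For every $\delta>0$ there are $\delta'>0$ and $T_0$ such that each trajectory segment within $\delta'$ of $K$ splits into at most $2J+1$ pieces, each of which has duration at most $T_0$ or stays within $\delta$ of one $\Lambda_i$.
\end{proposition}
\begin{proof}
There is $\sigma>0$ such that a segment within $\sigma$ of $K$, with both ends within $\sigma$ of $\Lambda_i$, stays within $\delta$ of $\Lambda_i$. Otherwise, as $\sigma\to0$, such segments contain points converging to some $z\in K$ with $d(z,\Lambda_i)=\delta$. The times from these points to both ends tend to infinity, since $\Lambda_i$ is invariant. The segments then give arbitrarily fine chains in $K$ from $\Lambda_i$ to $z$ and back. Hence $z\in\Lambda_i$, a contradiction.

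Every orbit in $K$ enters the open $\sigma$-neighborhood of $\bigcup_i\Lambda_i$. By compactness there are $\delta'\le\sigma$ and $T_0$ such that every point within $\delta'$ of $K$ does so in time at most $T_0$. Follow the given segment for time at most $T_0$ into the open $\sigma$-neighborhood of some $\Lambda_i$, then up to the last time it is within $\sigma$ of $\Lambda_i$, and repeat. No index is used twice.
\end{proof}

A \emph{broken trajectory} is a curve made of finitely many trajectory segments. Its \emph{total jump} is the sum of the distances between the end of each segment and the start of the next. The following is a variant of shadowing with summable errors, cf.~\cite{Pilbook}. The linear form \eqref{eq:trans} of transversality goes back to Ma\~n\'e \cite{Ma}.

\begin{proposition}[Gluing at Equal Times]\label{prop:glue}
If \eqref{eq:trans} holds, there are $\delta_0,B_0>0$ such that every broken trajectory with total jump $E\le\delta_0$ is within $B_0E$ of a trajectory at equal times.
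\end{proposition}
\begin{proof}
Embed $X$ in a Euclidean space. Let $\pi$ be the nearest point projection to $X$, let $P_x$ be the orthogonal projection to $T_xX$, and put $F=\phi_1$. Prolong the end segments and sample at integer times. By Gronwall's inequality it suffices to show that a sequence $(x_k)_{k\in\Z}$ with small defect
\[
E=\sum_k e_k,\qquad e_k=|F(x_{k-1})-x_k|,
\]
is uniformly within $O(E)$ of an orbit of $F$.

There are $N,B$ such that every $w\in T_xX$ can be written as $w=s+u+af(x)$ with $|s|,|u|,|a|\le B|w|$ and
\begin{align}\label{eq:split}
|DF^ns|+|DF^{-n}u|\le|w|/8
\end{align}
for some $1\le n\le N$. Indeed, at one point \eqref{eq:trans} gives a decomposition, linear in $w$, with the bound $|w|/16$ for some $n$. Extend $u$ and $a$ continuously to nearby points, let $s$ be the remainder, and use compactness of $X$.

Put $w_k=P_{x_k}(F(x_{k-1})-x_k)$ and $A_k=P_{x_{k+1}}DF(x_k)$. For vectors $v_k\in T_{x_k}X$ and numbers $a_k$ define
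\[
r_k=w_k+A_{k-1}v_{k-1}-v_k-a_kf(x_k).
\]
Consider first a single term $w_k=s+u+af(x_k)$. Take $a_k=a$,
\begin{align*}
v_{k+j}&=A_{k+j-1}\cdots A_k\,s &&(0\le j<n),\\
v_{k-j}&=-(A_{k-1}\cdots A_{k-j})^{-1}u &&(1\le j\le n),
\end{align*}
and let all other unknowns be zero. This leaves residuals only at $k\pm n$. As $E\to0$, the products involved approach the derivatives of $F^{\pm j}$ uniformly. By \eqref{eq:split} the two residuals have total size at most $|w_k|/4$ for small $E$. Adding these solutions over $k$ gives
\[
\sum_k|r_k|\le E/4,\qquad \sum_k(|v_k|+|a_k|)=O(E).
\]

Let $y_k=\pi(x_k+v_k)$, $\sigma_k=\sum_{j\le k}a_j$, and $x'_k=\phi_{\sigma_k}(y_k)$. Uniformly in $k$, as $E\to0$,
\begin{multline*}
F(y_{k-1})-\phi_{a_k}(y_k)\\=r_k+o(e_k+|v_{k-1}|+|v_k|+|a_k|).
\end{multline*}
The map $\phi_{\sigma_{k-1}}$ has Lipschitz constant $1+O(E)$, and it takes the two points on the left to $F(x'_{k-1})$ and $x'_k$. Thus, for small $E$, the sequence $x'$ has defect at most $E/2$, and $\sup_k|x'_k-x_k|=O(E)$. Iteration converges to the required orbit.
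\end{proof}

\begin{definition}[Synchronous Set]
A compact invariant set is synchronous if the flow on it is a continuous, time-preserving factor of a suspension of a shift of finite type under a locally constant roof function.
\end{definition}

Equilibria and closed orbits are synchronous, being factors of a suspension of one point.

A \emph{timed graph} is a one-clock automaton in which every location $l$ is initial and has a duration $\bar t(l)>0$. The invariant is $c\le\bar t(l)$, and every outgoing edge has guard $c=\bar t(l)$ and resets $c$. Equal lower and upper time bounds are also used in the completeness condition of \cite{SW}.

\begin{proposition}[Sufficient Condition]\label{prop:suff}
If $\Gamma$ is strongly transversal and its chain classes are synchronous, then for every $\eps>0$ some timed graph is an $\eps$-abstraction of $\Gamma$.
\end{proposition}
\begin{proof}
Let $\Lambda_1,\dots,\Lambda_J$ be the chain classes and fix $\delta>0$. Present the shift belonging to $\Lambda_i$ by the graph of its central blocks of a large length. On the cylinder of each block the roof is then constant, and the factor map has small oscillation at each height. Replace each block by a chain of locations of short duration, adding up to its roof value. The output of a location is the image of a point of the cylinder at the corresponding height. For long blocks and short durations, every run of this timed graph is $\delta/2$-close to a trajectory in $\Lambda_i$, and conversely. By (H3), every segment sufficiently near $\Lambda_i$ is $\delta$-close to a run.

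Apply Proposition~\ref{prop:cut} with $K=X$ and these neighborhoods to obtain $T_0$. For each point of a fine finite net in $X$, take a chain of locations of short duration which follows its trajectory on $[0,T_0]$. Let $G$ be the disjoint union of all these timed graphs. The choices can be made so that all durations are at most $\delta$ and
\begin{itemize}
\item every run of $G$ is $\delta$-close to a trajectory;
\item every trajectory segment splits into at most $2J+1$ pieces, each $\delta$-close to a run of $G$.
\end{itemize}
Let $\A$ consist of $2J+1$ copies of $G$, with an edge from $l$ in one copy to $l'$ in the next whenever $d(o(l),o(l'))\le2\delta$.

A run of $\A$ is $\delta$-close to a broken trajectory with total jump at most $8J\delta$. For small $\delta$, Proposition~\ref{prop:glue} shows that it is $(1+8JB_0)\delta$-close to a trajectory.

Conversely, split a trajectory on $[0,T]$ into pieces and take a run of $G$ for each. The last output of one run and the first output of the next are within $\delta$ of the same point, so $\A$ has an edge between them. Prolong each run to the end of its last location, concatenate, and stop at time $T$. Every location is delayed by at most $2J\delta$, so the resulting run is $(1+2JV)\delta$-close to the trajectory. The numbers $J$, $B_0$ and $V$ do not depend on $\delta$, which proves the claim.
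\end{proof}

For a Morse-Smale system the durations can be taken to be rational numbers and rational multiples of the periods.

\section{Counting the Behaviors of a Timed Automaton}\label{sec:count}
Two polynomial bounds are proved in this section. The number of transitions per unit of time is not restricted.

A \emph{skeleton} is a timed automaton in which the nonzero constants are replaced by symbols $\pm\kappa_1,\dots,\pm\kappa_q$. Fix a skeleton and a sampling step $h>0$, and let $\kappa\in[h,\infty)^q$ and $T\in h\N$. A \emph{sampled part} of a run is a portion of duration $T$, together with a choice of an occupied location at each of its relative times $0,h,\dots,T$. It ends at the last sample. The chosen locations form its \emph{word}.

The \emph{events} of a sampled part are its beginning, its transitions, and its samples. Fix their sequence. Introduce a variable for the time of each event, and for each clock an \emph{entry variable} for the time of its last reset before the part. The samples are regarded as resets of one extra clock.

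The value of a clock, and the difference of two clocks, are differences of two variables. Invariants are convex, so they need only be checked at events. The admissible timings are therefore the solutions of a finite system of inequalities
\begin{align}\label{eq:diff}
t_j-t_i\le b\quad\text{or}\quad t_j-t_i<b,
\end{align}
with $b\in\{0,\pm h,\pm\kappa_1,\dots,\pm\kappa_q\}$. This system includes the order of the events and the spacing of the samples. It has the following property.
\begin{itemize}
\item[($*$)] If an inequality with $b\ne0$ joins two different events, then some clock is reset at the earlier event and at no event strictly between them.
\end{itemize}
For a constraint on $c-c'$, the two events are the last resets of $c$ and $c'$, and the clock reset first serves in ($*$).

Draw an arc $i\to j$ of weight $b$ for each inequality. As is well known, \eqref{eq:diff} is solvable if and only if every simple cycle has nonnegative weight, and positive weight when it contains a strict inequality. The \emph{weak system} is obtained by replacing $<$ by $\le$. A path or cycle is \emph{tight} if all its inequalities are equalities in one solution of the weak system.

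\begin{proposition}[Tight Paths]\label{prop:tight}
A tight simple path or cycle has at most $H=2(|C|+1)T/h+2|C|$ arcs of nonzero weight.
\end{proposition}
\begin{proof}
At most $2|C|$ of its arcs touch entry variables. Every other arc of nonzero weight joins two events at least $h$ apart. Charge it to its earlier event and to a clock given by ($*$). Each such pair is charged at most twice, since the path is simple. After a charged reset, time at least $h$ passes before the next reset of that clock or the end of the part. Each of the $|C|+1$ clocks thus has at most $T/h$ charged resets.
\end{proof}

Let $W_T(\kappa)$ be the set of words of whole runs of duration $T$. These sets are counted by sign patterns, a device familiar from learning theory \cite{GJ}.

\begin{proposition}[Dependence on the Constants]\label{prop:param}
As $\kappa$ ranges over $[h,\infty)^q$, the set $W_T(\kappa)$ takes $O(T^{q(q+1)})$ different values.
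\end{proposition}
\begin{proof}
Consider the $(2H+1)^{q+1}$ affine functions
\begin{align}\label{eq:forms}
n_0h+n_1\kappa_1+\dots+n_q\kappa_q,\qquad n_i\in\Z,\ |n_i|\le H.
\end{align}
An arrangement of $n$ hyperplanes in $\R^q$ has $O(n^q)$ faces. Hence these functions have $O(T^{q(q+1)})$ sign patterns, with signs in $\{-,0,+\}$. Let $\kappa$ and $\kappa'$ have the same pattern. Then so has every $\kappa^\lambda=(1-\lambda)\kappa+\lambda\kappa'$ with $0\le\lambda\le1$.

Take the system \eqref{eq:diff} of any sequence of events, and set the entry variables equal to the initial time. Suppose that it is solvable at $\kappa$ but not at $\kappa'$. Let $\lambda^*$ be the largest $\lambda\in[0,1]$ at which all simple cycles have nonnegative weight. If $\lambda^*<1$, some simple cycle has weight zero at $\lambda^*$ and negative weight afterwards. If $\lambda^*=1$, some simple cycle with a strict inequality has weight zero at $\kappa'$ and positive weight at $\kappa$.

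In both cases the weak system is solvable at $\lambda^*$, so this cycle is tight there. By Proposition~\ref{prop:tight} its weight is one of the functions \eqref{eq:forms}. Its sign is not constant on the segment, a contradiction. By symmetry, $W_T(\kappa)=W_T(\kappa')$.
\end{proof}

\begin{proposition}[Exchange of Parts]\label{prop:exchange}
Fix $\kappa$. The sampled parts of duration $T$ fall into a number of types that is bounded by a polynomial in $T$, with the following property. In any run, a sampled part can be replaced by a part carrying the word of any other part of its type, leaving the rest of the run unchanged.
\end{proposition}
\begin{proof}
Let the type consist of the first location, the last location, and the set of pairs of initial and final clock valuations allowed by the sequence of events. If two parts have the same type, the events of the second can be timed so as to join the initial and final valuations of the first. This gives the replacement.

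The set of pairs is determined by the set of clocks that are reset and by the projection of \eqref{eq:diff} to at most $2|C|+2$ variables: the entry variables, the first and last events, and the last reset of each clock. By elimination of variables, the projection is given by at most one inequality, strict or not, for each ordered pair $(i,j)$ of these variables. Its bound is the least weight $b$ of a simple path from $i$ to $j$. This path is tight, since adding an arc $j\to i$ of weight $-b$ to the weak system creates no negative cycle. So $b$ is one of the values \eqref{eq:forms}, and the count follows.
\end{proof}

\section{Conditions for the Closed Orbits}\label{sec:closed}
An abstraction has to record the period of a closed orbit, unless nearby trajectories can follow that orbit at a range of different speeds. The next condition excludes this possibility.

For a closed orbit $\gamma(t)=\phi_t(p)$ and $\eta>0$, let $K(\gamma,\eta)$ be the set of $x\in X$ such that
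\[
d\big(\phi_t(x),\gamma(\alpha(t))\big)\le\eta\quad\text{for all }t\in\R,
\]
for some $\alpha:\R\to\R$ with all difference quotients in $[1/4,4]$. This set is invariant, and it is compact by the Arzel\`a-Ascoli theorem.

\begin{definition}[Thin Orbit]
A closed orbit $\gamma$ is $\eta$-thin if $\operatorname{diam}\gamma>2\eta$ and the chain recurrent set of the flow on $K(\gamma,\eta)$ consists of finitely many hyperbolic closed orbits.
\end{definition}

\begin{proposition}[Locking of Speed]\label{prop:lock}
Let $\gamma$ be $\eta$-thin for $f$, and let $g=\rho f$ with $\rho:X\to[1/2,2]$ smooth. Let $S_T(\gamma,g)$ be the set of $a\in[1/2,2]$ for which some trajectory $x$ of $g$ satisfies $d(x(t),\gamma(at))\le\eta$ on $[0,T]$. Then $S_T(\gamma,g)$ has Lebesgue measure $O(1/T)$.
\end{proposition}
\begin{proof}
Fix $\delta>0$ with $2(\eta+\delta)<\operatorname{diam}\gamma$, and put $K=K(\gamma,\eta)$. The chain classes of $g$ on $K$ are the same hyperbolic closed orbits as those of $f$.

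In the time of $f$, a trajectory $x$ as in the statement follows $\gamma$ at a rate $a/\rho\in[1/4,4]$. By the Arzel\`a-Ascoli theorem, for each $\delta'>0$ there is $T_1$, independent of $x$, $a$ and $T$, such that $x$ is within $\delta'$ of $K$ on $[T_1,T-T_1]$. Apply Proposition~\ref{prop:cut} and (H3) to $g$, and take the longest piece. For large $T$ this gives an interval $I$ of length at least a fixed multiple of $T$, one of the finitely many closed orbits $\gamma'$ of $g$ in $K$, and $b\in\R$, such that
\[
d\big(\gamma'(t+b),\gamma(at)\big)\le\eta+\delta\quad\text{for }t\in I.
\]

Let $\tau'$ and $\tau$ be the periods of $\gamma'$ and $\gamma$. For $t\in I$ the line $((t+b)/\tau',at/\tau)$ in $\R^2/\Z^2$ avoids the open set
\[
O=\{(u,v): d(\gamma'(\tau'u),\gamma(\tau v))>\eta+\delta\},
\]
which is nonempty by the choice of $\delta$. Choose a real trigonometric polynomial with mean at least $1$ that is nonpositive outside $O$. It depends only on $\gamma$ and $\gamma'$, and its average along the line over $I$ is nonpositive.

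The average of the harmonic $(m,n)$ has modulus at most $1/(\pi|I||\omega|)$, where $\omega=m/\tau'+na/\tau$. Therefore $\omega=O(1/T)$ for one of the finitely many nonconstant harmonics of the polynomial. For large $T$ this forces $n\ne0$. So $a$ lies within $O(1/T)$ of a fixed finite set.
\end{proof}

\begin{proposition}[Generic Necessary Condition]\label{prop:meagre}
Let $1\le r\le\infty$. The abstractable fields that have infinitely many $\eta$-thin closed orbits, for some $\eta>0$, form a meagre subset of $\VF^r$.
\end{proposition}
\begin{proof}
Fix a countable dense subset of $X$. Choose rational numbers $\eps,h>0$ and a skeleton with outputs in that subset. There are countably many such choices. Let $\mathcal F$ be the set of $f\in\VF^r$ with $h\max|f|\le\eps$ for which some $\kappa\in[h,\infty)^q$ gives an $\eps$-abstraction. Let $\mathcal B$ be the set of $f\in\mathcal F$ with infinitely many $\eta$-thin orbits for some $\eta\ge3\eps$. Every field in the statement belongs to one of the sets $\mathcal B$: take an $\eps/2$-abstraction, move its outputs slightly, and take $h$ small. It suffices to show that $\mathcal B$ is nowhere dense.

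Choose a $\kappa$ for each field in $\mathcal F$, and for $T\in h\N$ group the fields according to $W_T(\kappa)$. By Proposition~\ref{prop:param} there are $O(T^D)$ groups, where $D=q(q+1)$. Let $g,g'$ be in one group. A trajectory of $g$ gives a word, and this word gives a trajectory of $g'$ within $2\eps$ of the first at all sampling times. The bound on the speeds then yields:
\begin{itemize}
\item[($**$)] On $[0,T]$, every trajectory of $g$ is within $3\eps$ of a trajectory of $g'$.
\end{itemize}
By compactness of $X$, property ($**$) persists on the closure of each group. These closures cover the closure of $\mathcal F$.

Suppose that $\mathcal B$ is dense in a nonempty open set. Then the closure of $\mathcal F$ contains a neighborhood of some $f\in\mathcal B$. Take $m=D+1$ distinct $\eta$-thin orbits $\gamma_1,\dots,\gamma_m$ of $f$. Take smooth functions $\beta_i:X\to[0,1]$ with disjoint supports and $\beta_i=1$ on $\gamma_i$. The fields
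\[
f_s=\Big(1+\sum_{i=1}^m s_i\beta_i\Big)f
\]
lie in that neighborhood for $s$ in a small cube in $[-1/2,1/2]^m$.

By Proposition~\ref{prop:lock}, for each $s$ there is an integer $B$ such that $S_T(\gamma_i,f_s)$ has measure at most $B/T$ for all $i$ and $T$. Hence one value of $B$ serves on a set $Y$ of parameters of positive outer measure.

Let $s,s'\in Y$, with $f_s$ and $f_{s'}$ in the closure of the same group. The curve $\gamma_i((1+s_i)t)$ is a trajectory of $f_s$. By ($**$), $1+s_i\in S_T(\gamma_i,f_{s'})$ for every $i$. Keeping $s'$ fixed, each group therefore accounts for a subset of $Y$ of outer measure at most $(B/T)^m$. So $Y$ has outer measure $O(T^{D-m})=O(1/T)$, a contradiction as $T\to\infty$.
\end{proof}

\section{Abstraction of Generic Systems}\label{sec:generic}
It remains to find thin orbits. The following known properties of a $C^1$-generic field $f$ are used. The numbering in \cite{XZ} refers to its arXiv version.
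\begin{itemize}
\item[(G1)] The equilibria and closed orbits are hyperbolic, their invariant manifolds are transversal, and their union is dense in the nonwandering set \cite{PdM,Pugh}.
\item[(G2)] The chain class of a closed orbit is its homoclinic class \cite{BC}, \cite[Lemma~2.2.3]{XZ}.
\item[(G3)] Suppose that $f$ is not a limit of fields with a horseshoe. Then a nonhyperbolic minimal set that contains no equilibrium and meets no homoclinic class is partially hyperbolic with one-dimensional center, for the linear Poincar\'e flow \cite[Section~4.3]{XZ}.
\item[(G4)] A chain transitive set without equilibria and closed orbits, which is partially hyperbolic with one-dimensional center, lies in the closure of the union of the nontrivial homoclinic classes \cite[Theorem~3]{XZ}.
\end{itemize}
Note that (G3) is quoted from the proof of Theorem~2 in \cite{XZ}, whose statement is phrased for a chain class without equilibria. The class serves there only to supply a minimal set with the properties listed in (G3). The argument then works near that set, using nonhyperbolic closed orbits of nearby fields, Wen's dominated splitting, and Liao's selecting lemma. Its hypothesis that $f$ is away from homoclinic tangencies and heterodimensional cycles holds here, since both can be perturbed into horseshoes \cite[Section~3]{XZ}.

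\begin{proposition}[Existence of Thin Orbits]\label{prop:thin}
The field $f$ has infinitely many $\eta$-thin closed orbits, for some $\eta>0$, in each of the following cases:
\begin{enumerate}
\item $f$ has a horseshoe;
\item $f$ is $C^1$-generic and not Morse-Smale.
\end{enumerate}
\end{proposition}
\begin{proof}
Closed orbits with diameters tending to zero accumulate at an equilibrium, and that equilibrium is not hyperbolic. Hence the diameters are bounded below for the closed orbits in a horseshoe, and for all closed orbits of a field satisfying (G1).

In case 1, (H1) gives one $\eta$ such that $K(\gamma,\eta)=\gamma$ for all closed orbits in the horseshoe. For small $\eta$ they are all $\eta$-thin.

In case 2 there are infinitely many closed orbits, since otherwise (G1) makes $f$ Morse-Smale. By case 1 it may be assumed that $f$ has no horseshoe. The fields with a horseshoe form an open set, whose boundary is nowhere dense, so a generic such $f$ is not a limit of them. By the Birkhoff-Smale theorem every homoclinic class is a single closed orbit. By (G2), every closed orbit is then a chain class.

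Every minimal set without equilibria is a closed orbit. Otherwise it meets no homoclinic class. It is not hyperbolic, since shadowing would place it in a homoclinic class. Then (G3) and (G4) give a nontrivial homoclinic class, a contradiction.

Choose $\eta$ with $\operatorname{diam}\gamma>2\eta$ for all closed orbits $\gamma$. The set $K=K(\gamma,\eta)$ contains no equilibrium, because all of $\gamma$ would be within $\eta$ of it. Consider a nonempty compact invariant subset of $K$ that lies in one chain class of $f$. It contains a minimal set, which is a closed orbit and hence the whole class. So the subset is a closed orbit.

This applies to every chain class of the flow on $K$. It also applies to every Hausdorff limit of closed orbits in $K$. A hyperbolic closed orbit is not a Hausdorff limit of other closed orbits, so $K$ contains only finitely many. Thus every $\gamma$ is $\eta$-thin.
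\end{proof}

\begin{theorem}[Generic Systems]\label{thm:generic}
Let $X$ be a closed manifold of any dimension.
\begin{enumerate}
\item Every Morse-Smale system on $X$ is abstractable by one-clock automata.
\item A $C^1$-generic system on $X$ is abstractable if and only if it is Morse-Smale.
\item For $1\le r\le\infty$, the abstractable fields with a horseshoe form a meagre subset of $\VF^r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 follows from Proposition~\ref{prop:suff}, since equilibria and closed orbits are synchronous. The converse in item 2, and item 3, follow from Propositions~\ref{prop:meagre} and~\ref{prop:thin}.
\end{proof}

In dimension three, and among fields without equilibria, item 2 does not need (G3) and (G4) separately. There the Morse-Smale fields and the fields with a horseshoe together form an open and dense set \cite{GY}, \cite[Theorem~1]{XZ}, and items 1 and 3 suffice.

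\section{Abstraction of Anosov Systems}\label{sec:anosov}
Genericity cannot be omitted from Theorem~\ref{thm:generic}. For example, the suspension of a hyperbolic toral automorphism under a constant roof is synchronous. In this section all exceptions among transitive $C^2$ Anosov flows are found.

For such a flow and nearby points $a,b$, there is a unique small number $\nu(a,b)$ such that the local strong unstable manifold of $a$ meets the local strong stable manifold of $\phi_{\nu(a,b)}(b)$. The intersection point is written $[a,b]$, and $\nu$ is H\"older continuous \cite{FH}. The strong foliations are \emph{jointly integrable} if $\nu(a,b)=0$ whenever $a$ lies on the local strong stable manifold, and $b$ on the local strong unstable manifold, of a common point. In that case both are tangent to a flow-invariant foliation of codimension one, transversal to $f$ \cite{Pl}.

The proof below recovers the failure of joint integrability from the timing of special orbits. This idea is known from the study of mixing rates, see Dolgopyat \cite{Do}.

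\begin{theorem}[Anosov Systems]\label{thm:anosov}
A transitive $C^2$ Anosov flow on a closed manifold is abstractable if and only if its strong stable and unstable foliations are jointly integrable. In that case one clock suffices.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} By \cite{Bo}, the flow is a factor of a suspension of a shift of finite type $(\Sigma,\sigma)$ under a continuous roof $r>0$, with arbitrarily small rectangles. For each symbol fix a plaque of the invariant foliation near its rectangle. Let $u(\omega)$ be the small time that takes the point coded by $\omega$ to the plaque of $\omega_0$. The continuous function $r'=r+u\circ\sigma-u$ is a transit time between plaques. It is locally constant, since the flow maps leaves to leaves. A long Birkhoff average of $r'$ is positive, locally constant, and cohomologous to $r$. Cohomologous roofs give conjugate suspensions. So $X$ is synchronous, and Proposition~\ref{prop:suff} applies.

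\emph{Necessity.} Take $\eta$ from (H2) with $\Lambda=X$ and $\delta=1$. Let $\A$ be an $\eps$-abstraction with $(6+2V)\eps\le\eta$. Choose $h$ with $1/h\in\N$ and $Vh\le\eps$, smaller than the modulus of each nonzero constant of $\A$. Fix a closed orbit $\gamma$ of period $\tau$.

An \emph{excursion} of length $m\in\N$ with \emph{delay} $\theta\in\R/\tau\Z$ is a trajectory $z$ such that
\begin{align*}
d(z(t),\gamma(t))&\le\eps\quad(t\le0),\\
d(z(t),\gamma(t+\theta))&\le\eps\quad(t\ge m),
\end{align*}
and these distances tend to zero as $|t|\to\infty$. The delays are counted in two ways.

\emph{Step 1: The number of delays is polynomially bounded in $m$.} Let $P$ be the number of types of duration $m$ in Proposition~\ref{prop:exchange}. It suffices to show that an arc of length $\eps$ contains at most $P$ delays. Suppose that $z_1,\dots,z_Q$, with $Q>P$, have distinct delays $\theta_1,\dots,\theta_Q$ in a real interval of length $\eps$.

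Fix $N$, and then a large multiple $\ell$ of $\tau$. For a sequence $w\in\{1,\dots,Q\}^N$ put
\[
T_j(w)=j\ell-\sum_{i<j}\theta_{w_i}.
\]
Follow $z_{w_j}(t-T_j(w))$, and switch to the next excursion halfway between $T_j(w)$ and $T_{j+1}(w)$. The phases along $\gamma$ match, so the total jump tends to zero as $\ell\to\infty$. For large $\ell$, Proposition~\ref{prop:glue} gives trajectories $x_w$ with
\begin{align}\label{eq:xw}
d\big(x_w(T_j(w)+t),z_{w_j}(t)\big)\le\eps\quad\text{for }|t|\le2\ell/3.
\end{align}
Take a run $\eps$-close to $x_w$ on $[0,T_N(w)+m]$, and record the types of its sampled parts on the intervals $[T_j(w),T_j(w)+m]$.

Some list of types is shared by a set $W$ of at least $(Q/P)^N$ sequences. Hence at least $\mu N$ positions carry more than one letter in $W$, where $\mu=1-\log P/\log Q>0$. Fix $w\in W$, and at each of these positions choose another letter that occurs there in $W$. At half of the positions or more, the change of delay has the same sign. Let $w'$ be obtained from $w$ by making only those changes.

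Use Proposition~\ref{prop:exchange} to make the corresponding replacements in the run of $w$. The new run performs the excursions of $w'$ at the times belonging to $w$. Let $x$ be a trajectory $\eps$-close to it. For $t\in[T_1(w),T_N(w)]$, with $T_j(w)$ the nearest of these times,
\begin{align}\label{eq:x}
d\big(x(t),z_{w'_j}(t-T_j(w))\big)\le(5+V)\eps.
\end{align}
Indeed, on the $j$th part the distance is at most $3\eps$ at the samples, and hence at most $4\eps$ throughout. Outside the parts, $x$ is within $3\eps$ of the shifted $z_{w_j}$, which is within $(2+V)\eps$ of the shifted $z_{w'_j}$.

Let $\alpha$ be piecewise linear with $\alpha(T_j(w))=T_j(w')$. The function $\alpha(t)-t$ changes by at most $\eps$ between consecutive nodes. By \eqref{eq:xw} for $w'$ and \eqref{eq:x},
\[
d\big(x(t),x_{w'}(\alpha(t))\big)\le(6+2V)\eps\le\eta.
\]
So $\alpha(t)-t$ varies by at most $1$, by (H2). On the other hand, its total change is at least $(\mu N/2-1)\min_{i\ne k}|\theta_i-\theta_k|$. This is a contradiction for large $N$.

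\emph{Step 2: Without joint integrability, the number of delays grows exponentially.} For points in a small ball put
\[
\Theta(a,a',b,b')=\nu(a,b)+\nu(a',b')-\nu(a,b')-\nu(a',b).
\]
If $a$ and $b$ lie on the local strong stable and unstable manifolds of $p$, then $\Theta(a,p,b,p)=\nu(a,b)$. So $\Theta$ is not identically zero on some small ball. It vanishes for $a=a'$, and hence its range contains a nondegenerate interval.

Let $Y^-_m=\phi_m(W^u_{\rm loc}(\gamma))$ and $Y^+_m=\phi_{-m}(W^s_{\rm loc}(\gamma))$. Each $a\in Y_m^\pm$ has a phase $\theta^\pm(a)$ such that $\phi_t(a)$ is asymptotic to $\gamma(t+\theta^\pm(a))$ as $t\to\pm\infty$. Take the local manifolds so small that the distance is at most $\eps/2$ for $\pm t\ge m$.

By transitivity $W^u(\gamma)$ is dense, so some $Y^-_{m_0}$ meets every local strong stable manifold. Flowing forward shows that $Y^-_m$ is $O(e^{-\lambda m})$-dense in $X$ for some $\lambda>0$. The same holds for $Y^+_m$. By H\"older continuity, $\Theta$ takes exponentially many values modulo $\tau$ on quadruples with $a,a'\in Y_m^-$ and $b,b'\in Y_m^+$.

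For large $m$, a time shift of the trajectory through $[a,b]$ is an excursion of length $3m$ with delay
\[
\theta^+(b)+\nu(a,b)-\theta^-(a).
\]
In the alternating sum of the four delays of a quadruple the phases cancel, leaving $\Theta$ modulo $\tau$. So the fourth power of the number of delays grows exponentially in $m$. This contradicts Step~1, and the foliations are jointly integrable.
\end{proof}

The geodesic flow of a closed connected manifold of negative curvature is a transitive Anosov flow. Its strong foliations span a contact distribution, so they are not jointly integrable. Hence, below some positive precision, no timed automaton abstracts it.

\section{Conclusion}\label{sec:conclusion}
For $C^1$-generic systems on closed manifolds, the Morse-Smale condition has been shown to be necessary and sufficient for abstraction of trajectories by timed automata at arbitrary precision. One clock suffices for every Morse-Smale system. For a generic system outside this class, no number of clocks and no choice of real constants is enough.

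For transitive $C^2$ Anosov flows the exact condition is joint integrability of the strong foliations. Chaos by itself is therefore not the obstruction. The obstruction is that the system contains more timing information than an automaton can hold.

Two questions are not settled here. For $r\ge2$, the necessity of the Morse-Smale condition has not been proved for all $C^r$-generic systems, only for those with infinitely many $\eta$-thin orbits for some $\eta$, which includes those with a horseshoe. Also, the construction in Section~\ref{sec:generation} proves existence and gives no bound on the number of locations.

\begin{thebibliography}{99}
\bibitem{AD} R.~Alur and D.~L. Dill, ``A theory of timed automata,'' \emph{Theoret. Comput. Sci.}, vol.~126, 1994.
\bibitem{MB} O.~Maler and G.~Batt, ``Approximating continuous systems by timed automata,'' in \emph{Formal Methods in Systems Biology}, 2008.
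\bibitem{SW} C.~Sloth and R.~Wisniewski, ``Proofs for an abstraction of continuous dynamical systems utilizing Lyapunov functions,'' arXiv:1008.3222, 2010.
\bibitem{SW13} C.~Sloth and R.~Wisniewski, ``Complete abstractions of dynamical systems by timed automata,'' \emph{Nonlinear Anal. Hybrid Syst.}, vol.~7, 2013.
\bibitem{WS} R.~Wisniewski and C.~Sloth, ``Completeness of Lyapunov abstraction,'' arXiv:1308.5333, 2013.
\bibitem{PGT} G.~Pola, A.~Girard, and P.~Tabuada, ``Approximately bisimilar symbolic models for nonlinear control systems,'' \emph{Automatica}, vol.~44, 2008.
\bibitem{Liu} J.~Liu, ``Robust abstractions for control synthesis: Completeness via robustness for linear-time properties,'' in \emph{Proc. HSCC}, 2017.
\bibitem{GM} C.~Good and J.~Meddaugh, ``Shifts of finite type as fundamental objects in the theory of shadowing,'' \emph{Invent. Math.}, vol.~220, 2020.
\bibitem{Pil} S.~Yu. Pilyugin, ``Shadowing in structurally stable flows,'' \emph{J. Differential Equations}, vol.~140, 1997.
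\bibitem{Mil} J.~S. Miller, ``Decidability and complexity results for timed automata and semi-linear hybrid automata,'' in \emph{Proc. HSCC}, 2000.
\bibitem{XZ} Q.~Xiao and Z.~Zheng, ``$C^1$ weak Palis conjecture for nonsingular flows,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~38, 2018; arXiv:1507.07781.
\bibitem{Cr} S.~Crovisier, ``Birth of homoclinic intersections: a model for the central dynamics of partially hyperbolic systems,'' \emph{Ann. of Math.}, vol.~172, 2010.
\bibitem{XZh} Q.~Xiao and Y.~Zhang, ``A remark on the central model method for the weak Palis conjecture of higher dimensional singular flows,'' arXiv:1806.08391, 2018.
\bibitem{Con} C.~Conley, \emph{Isolated Invariant Sets and the Morse Index}. AMS, 1978.
\bibitem{FH} T.~Fisher and B.~Hasselblatt, \emph{Hyperbolic Flows}. EMS, 2019.
\bibitem{PdM} J.~Palis and W.~de~Melo, \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.
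\bibitem{GP} A.~Girard and G.~J. Pappas, ``Approximation metrics for discrete and continuous systems,'' \emph{IEEE Trans. Automat. Control}, vol.~52, 2007.
\bibitem{Pilbook} S.~Yu. Pilyugin, \emph{Shadowing in Dynamical Systems}, Lecture Notes in Math. 1706. Springer, 1999.
\bibitem{Ma} R.~Ma\~n\'e, ``Characterizations of AS diffeomorphisms,'' in \emph{Geometry and Topology}, Lecture Notes in Math. 597. Springer, 1977.
\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum, ``Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, vol.~18, 1995.
\bibitem{Pugh} C.~Pugh, ``An improved closing lemma and a general density theorem,'' \emph{Amer. J. Math.}, vol.~89, 1967.
\bibitem{BC} C.~Bonatti and S.~Crovisier, ``R\'ecurrence et g\'en\'ericit\'e,'' \emph{Invent. Math.}, vol.~158, 2004.
\bibitem{GY} S.~Gan and D.~Yang, ``Morse-Smale systems and horseshoes for three dimensional singular flows,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~51, 2018; arXiv:1302.0946.
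\bibitem{Pl} J.~F. Plante, ``Anosov flows,'' \emph{Amer. J. Math.}, vol.~94, 1972.
\bibitem{Do} D.~Dolgopyat, ``Prevalence of rapid mixing in hyperbolic flows,'' \emph{Ergodic Theory Dynam. Systems}, vol.~18, 1998.
\bibitem{Bo} R.~Bowen, ``Symbolic dynamics for hyperbolic flows,'' \emph{Amer. J. Math.}, vol.~95, 1973.
\end{thebibliography}

\end{document}
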